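\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\id}{\mathrm{id}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Optimal estimation of quantum state moments for every measurement size, number of adaptive batches, and precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu recently determined how many copies of a $d$-dimensional state are needed to estimate $\Tr(\rho^t)$ to constant additive error with single-copy measurements. We solve the problem when each measurement may act jointly on $k$ copies, the measurements come in $R$ adaptively chosen batches, and the error $\epsilon$ may shrink with $d$ at any rate. For every fixed $t\ge2$, all $k\ge1$ and all $1\le R\le\infty$, the sample complexity is
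\[
\Theta\!\left(\epsilon^{-2}+d^{\frac h{h+1}}\epsilon^{-\frac2{h+1}}\right),
\qquad
h=\min\Big\{\sum_{i=1}^Ra_i\;:\;a_i\in\mathbb Z_{\ge0},\ k\prod_{i=1}^R(1+a_i)\ge t\Big\},
\]
with constants depending only on $t$. With unlimited adaptivity and $k\le t$, this gives $h=\lceil\log_2(t/k)\rceil$. For $k\ge2$, earlier lower bounds stopped at $\sqrt d$. The formula also shows that every additional batch lowers the dimension exponent of some moment. The upper bound filters fresh copies onto measurement outcomes that occurred repeatedly. The lower bound expands the derivatives of an acceptance probability into tensor networks, which we estimate by removing one measurement at a time.
\end{abstract}

\tableofcontents

\section{Introduction}

The moments $p_t(\rho)=\Tr(\rho^t)$ are the simplest nonlinear functions of a quantum state. They determine its spectrum and its integer-order R\'enyi entropies. An experimenter who can measure $t$ copies jointly can estimate $p_t$ to error $\epsilon$ from $\mathcal O(\epsilon^{-2})$ copies, in any dimension~\cite{Ekert}. With smaller measurements, the cost grows with the dimension $d$.

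For single-copy measurements and a small constant $\epsilon$, Liu~\cite{Liu} found the exact growth. It is $\Theta(d^{h/(h+1)})$, with $h=\lceil\log_2t\rceil$ for adaptive protocols and $h=t-1$ for nonadaptive ones. The nonadaptive upper bound is due to Z.~Li, Chen, Qin, Yang and Zhou~\cite{Collision}.

These theorems leave three resources unaccounted for. The first is the size of a measurement. If $k$ copies can be measured jointly, with $2\le k<t$, the lower bounds known to us do not exceed order $\sqrt d$, however large $t$ is~\cite{YLD,Zeng}. The second is precision. The optimal joint dependence on $d$ and $\epsilon$ is known for purity~\cite{ALL,GHYZ,Purity}, but the higher-moment theorems of~\cite{Liu} hold $\epsilon$ fixed. The third is the amount of feedback. Liu's adaptive protocol updates its measurements at every level of a recursion, and his lower bounds do not say how many updates are needed. We therefore ask:
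\begin{quote}
\emph{How many copies are needed to estimate $\Tr(\rho^t)$ to error $\epsilon$ with $R$ batches of $k$-copy measurements?}
\end{quote}

\subsection{Our results}

A \emph{$(k,R)$-protocol} applies arbitrary POVMs, each to at most $k$ fresh copies, and keeps only classical information between them. The measurements are grouped into $R$ batches. The POVMs of a batch may depend on a random seed and on the outcomes of earlier batches. Thus $R=1$ means nonadaptive, and $R=\infty$ places no limit on adaptivity. Let $N_{t,k,R}(d,\epsilon)$ be the smallest worst-case number of copies with which such a protocol estimates $p_t(\rho)$ to additive error $\epsilon$, with probability at least $2/3$, for every state on $\CC^d$.

For $x>0$, define
\begin{equation}\label{eq:h}
h_R(x)=\min\Big\{\sum_{i=1}^Ra_i:\ a_i\in\mathbb Z_{\ge0},\ \prod_{i=1}^R(1+a_i)\ge x\Big\},
\qquad h_\infty(x)=\min_Rh_R(x).
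\end{equation}

\begin{theorem}[Optimal estimation of state moments]\label{thm:main}
For every integer $t\ge2$ there is $\epsilon_t>0$ such that, for all $k\ge1$, $1\le R\le\infty$, $d\ge2$ and $0<\epsilon\le\epsilon_t$,
\[
N_{t,k,R}(d,\epsilon)=\Theta\!\left(\frac1{\epsilon^2}+\frac{d^{h/(h+1)}}{\epsilon^{2/(h+1)}}\right),
\qquad h=h_R(t/k).
\]
The implicit constants depend only on $t$.
\end{theorem}

The adaptive and nonadaptive theorems of~\cite{Liu} are the cases $k=1$, $R\in\{\infty,1\}$ at constant $\epsilon$. No logarithmic factor is lost in any regime. In particular, the cost is $\Theta(\epsilon^{-2})$ once $\epsilon\le d^{-1/2}$, and neither joint measurements nor adaptivity help there.

\begin{corollary}[Measurement size and number of batches]\label{cor:main}
Fix $1\le k<t$ and a sufficiently small constant $\epsilon$.
\begin{enumerate}
\item Adaptive $k$-copy estimation of $p_t$ takes $\Theta(d^{h/(h+1)})$ copies, where $h=\lceil\log_2(t/k)\rceil$.
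\item Nonadaptive $k$-copy estimation takes $\Theta(d^{1-1/\lceil t/k\rceil})$ copies.
\item For every finite $R$ and $t=2^{R+1}k$, protocols with $R+1$ batches need polynomially fewer copies than protocols with $R$ batches.
\end{enumerate}
\end{corollary}

Indeed, $1+a\le2^a$, with equality only for $a\in\{0,1\}$. This gives $h_\infty(x)=\max\{0,\lceil\log_2x\rceil\}$ and $h_R(2^{R+1})>R+1=h_{R+1}(2^{R+1})$. Also $h_1(x)=\lceil x\rceil-1$.

The earlier $\sqrt d$ lower bound is therefore improved polynomially whenever $t>2k$. For example, adaptive two-copy measurements need $\Theta(d^{2/3})$ copies for each of $p_5,\dots,p_8$. Table~\ref{tab} lists more exponents.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccccc}
\toprule
$\lceil t/k\rceil$&2&3&4&5&6&7&8&16\\
\midrule
$R=1$&$1/2$&$2/3$&$3/4$&$4/5$&$5/6$&$6/7$&$7/8$&$15/16$\\
$R=2$&$1/2$&$2/3$&$2/3$&$3/4$&$3/4$&$4/5$&$4/5$&$6/7$\\
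$R=3$&$1/2$&$2/3$&$2/3$&$3/4$&$3/4$&$3/4$&$3/4$&$5/6$\\
$R=\infty$&$1/2$&$2/3$&$2/3$&$3/4$&$3/4$&$3/4$&$3/4$&$4/5$\\
\bottomrule
\end{tabular}
\caption{The optimal exponent of $d$ at constant error.}\label{tab}
\end{table}

\section{Overview of techniques}

This section is informal. Write the copy budget as $d\tau$ with $\tau\le1$. Theorem~\ref{thm:main} then says that the best squared error is of order $1/(d\tau^{h+1})$.

\subsection{Upper bound: filtering onto repeated outcomes}

Measure $d\tau$ copies with a random rank-one POVM that has about $d$ outcomes. About $d\tau^a$ outcomes occur $a$ times, and the covariance of their vectors is a polynomial of degree $a$ in $\rho$. Filtering fresh copies onto these vectors produces a state of dimension about $d\tau^a$. Its $m$th moment carries information about $p_{m(1+a)}(\rho)$. One batch can therefore multiply the accessible order by $1+a$, at the price of a factor $\tau^{-a}$ in squared error. This explains \eqref{eq:h}. The case $a=1$ corresponds to Liu's doubling step~\cite{Liu}.

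For $a\ge2$, an unbiased filter weights the outcomes by products of counts. These weights are unbounded, and normalizing by the largest one would lose logarithms. We split the weights into layers and give the rare layers a small share of the budget, as in multilevel Monte Carlo~\cite{Giles}. Joint measurements are used only to turn $j\le k$ copies into one sample of $(\rho+\rho^j)/2$, by the cyclic-shift test of~\cite{Ekert,Hybrid}.

\subsection{Lower bound: derivatives as tensor networks}

We use Liu's hard states, which add a few Gaussian spikes to the maximally mixed state, and his path of spike weights with constant low moments~\cite{Liu}. We differentiate the acceptance probability of a test along the path. Gaussian integration by parts gives an exact expansion with finitely many terms, and moment matching removes those of order below $t$. Spikes of size $\epsilon^{1/t}$ make the remainder negligible at every precision. Each term is then bounded at a fixed state, so we never analyze a posterior distribution.

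For $k=1$, the terms are products of matrix martingales. Liu bounds such a product by cutting it at its newest factor and discarding the shorter side. For $k\ge2$, one measurement can occupy several distant places in the product. The product becomes a tensor network, and removing a measurement need not disconnect it.

Two observations replace the cut. First, a connected piece of the network has bounded operator norm across \emph{every} bipartition of its free legs, after a truncation. Second, when a measurement is removed, it is enough to discard either the pieces attached only to its row legs or those attached only to its column legs. A count of legs shows that either choice gains a factor $\tau$. We call this operation a \emph{peel}.

\subsection{The role of adaptivity}

With unlimited adaptivity we must peel the newest measurement, and one of the two choices keeps at least half of the rest. Measurements in one batch are conditionally independent, so they can be peeled in any order. We show that $a$ of them can all be peeled while a fraction $1/(1+a)$ of the rest survives. This is the same tradeoff as in the upper bound.

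\section{Related works}

The closest work is~\cite{Liu}. From it we take recursive filtering, the hard ensembles and their spectral path, the random coloring of measurements, and the martingale halving scheme. The collision filters, the finite expansion, the tensor-network estimates and the analysis of batches are the additions made here.

The $\Omega(\sqrt d)$ bound for single-copy purity estimation is from~\cite{CCHL}. Anshu, Landau and Y.~Liu~\cite{ALL} gave the upper bound $\mathcal O(\epsilon^{-2}+\sqrt d/\epsilon)$. After partial results in~\cite{GHYZ}, Zhuohua Li et al.~\cite{Purity} proved the matching lower bound. Their proof also combines an integration by parts with martingale estimates conditional on the hidden state, at second order and on the sphere. Lee and Wadhwa~\cite{LW} settled purity estimation under relative error. Our one-batch estimator is a Gaussian variant of the collision estimator of~\cite{Collision}.

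Chen, Cotler, Huang and Li~\cite{Hierarchy} introduced a hierarchy of tasks by measurement size. Ye, Liu and Deng~\cite{YLD} and Zeng~\cite{Zeng} proved multi-copy lower bounds for moments, and Zhou and Liu~\cite{Hybrid} combined partial cyclic-shift tests with randomized measurements. Bounding a network by orienting it and reading it as a composition of operators is an idea used by Mingo and Speicher~\cite{MS} for graphs of matrices.

\section{Open problems}

Our lower bound covers a quantum memory of any size that is erased after every $k$ copies. It does not cover a small memory that persists throughout the experiment, so the memory question raised in~\cite{Liu} is not settled here. We also do not track the dependence of the constants on $t$, and it would be useful to know the complexity when $t$ grows with $d$.

\section{Preliminaries}

The letter $C$ denotes constants that may change from line to line. They depend only on fixed integers such as $t,k,R$ and the order of a moment or derivative. It suffices to prove Theorem~\ref{thm:main} for the finitely many pairs with $k\le t$ and $R\in\{1,\dots,t,\infty\}$. Indeed, $N_{t,k,R}$ is nonincreasing in $k$ and $R$, we have $h_t(t/k)=h_\infty(t/k)$, and our $\Omega(\epsilon^{-2})$ bound holds for all measurements. This is why the final constants depend only on $t$.

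The function $h_R$ is nondecreasing. With the convention $h_0(1)=0$, it satisfies
\begin{equation}\label{eq:hprop}
h_R(x)\ge\log_2x,\qquad h_R(m+1)\le m,\qquad h_R((1+a)x)\le a+h_{R-1}(x)
\end{equation}
for integers $m,a\ge0$.

\subsection{Polarization and Gaussian identities}

For $\sigma\succeq0$, put $p_j(\sigma)=\Tr\sigma^j$ and define $c_j(\sigma)$ by $\det(I-x\sigma)^{-1}=\sum_jc_j(\sigma)x^j$. Then $0\le c_j\le(\Tr\sigma)^j$. By Newton's identities, $(c_1,\dots,c_j)$ and $(p_1,\dots,p_j)$ are polynomial functions of each other, with coefficients independent of the dimension. By inclusion--exclusion, the symmetrized trace satisfies
\begin{equation}\label{eq:polar}
\Lambda(X_1,\dots,X_m):=\frac1{m!}\sum_{\omega\in S_m}\Tr(X_{\omega(1)}\cdots X_{\omega(m)})
=\frac1{m!}\sum_{\emptyset\ne J\subseteq[m]}(-1)^{m-|J|}\Tr\Big[\Big(\sum_{i\in J}X_i\Big)^m\Big].
\end{equation}

Let $g\in\CC^D$ be a standard complex Gaussian vector, so $\E gg^\dagger=I$, and let $z=g^\dagger\sigma g$. For small $x$ we have $\E e^{xz}=\det(I-x\sigma)^{-1}$ and $\E[e^{xz}gg^\dagger]=\det(I-x\sigma)^{-1}(I-x\sigma)^{-1}$. Comparing coefficients gives
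\begin{equation}\label{eq:gauss}
\E z^j=j!\,c_j(\sigma),\qquad
H_j:=\E\big[z^j\sqrt\sigma gg^\dagger\sqrt\sigma\big]=j!\sum_{i=0}^jc_{j-i}(\sigma)\,\sigma^{i+1}.
\end{equation}
For a polynomial $\Psi$ in $g$ and $\bar g$, integration by parts reads $\E[\bar g_a\Psi]=\E[\partial\Psi/\partial g_a]$. Finally, there is an absolute constant $C_0$ such that $D$ independent such vectors satisfy
\begin{equation}\label{eq:gnorm}
\Pr\Big[\Big\|\sum_{i=1}^Dg_ig_i^\dagger\Big\|_\op>C_0D\Big]\le4e^{-D}.
\end{equation}
This follows from~\cite[Theorem~4.4.5]{Vershynin}, applied to the real and imaginary parts.

\subsection{Matrix concentration}

\begin{lemma}[Number of large eigenvalues]\label{lem:tail}
Let $Z_1,\dots,Z_T$ be adapted random $D\times D$ matrices with $0\preceq Z_n\preceq I$ and $\E[Z_n\mid\text{past}]\preceq I/D$. For $u\ge T/D$, the expected number of eigenvalues of $\sum_nZ_n$ above $u$ is at most $D\,(eT/(uD))^u$.
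\end{lemma}

\begin{proof}
This is the usual matrix Chernoff argument. For $\beta\ge0$ we have $e^{\beta Z_n}\preceq I+(e^\beta-1)Z_n$. Applying the Golden--Thompson inequality $\Tr e^{A+B}\le\Tr(e^Ae^B)$ once per step gives
\[
\E\Tr e^{\beta\sum_nZ_n}\le D\exp\big((e^\beta-1)T/D\big).
\]
Each eigenvalue above $u$ contributes at least $e^{\beta u}$ to the trace. Take $e^\beta=uD/T$.
\end{proof}

\subsection{Tensors and graph orderings}

The indices of a tensor $Z$ are its \emph{legs}, and $\|Z\|_\HS$ is the Euclidean norm of its entries. Splitting the legs into two nonempty sets turns $Z$ into a matrix, called a \emph{flattening}. Let $\|Z\|_\fl$ be the largest operator norm of a flattening. If $Z$ has at least two legs, all of dimension $d$, then
\begin{equation}\label{eq:star}
\|Z\|_*:=\|Z\|_\HS/\sqrt d\le\|Z\|_\fl,
\end{equation}
because a flattening that isolates one leg has rank at most $d$. Contracting two tensors with each other along any legs gives a tensor whose Hilbert--Schmidt norm is at most the product of theirs.

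\begin{lemma}[$st$-numbering~\cite{LEC,ET}]\label{lem:st}
Let a graph with at least three vertices remain connected after the deletion of any one vertex, and let $v_-v_+$ be an edge. Then the vertices can be ordered so that $v_-$ is first, $v_+$ is last, and every other vertex has both an earlier and a later neighbor.
\end{lemma}

\section{Upper bounds}

\begin{theorem}[Upper bound]\label{thm:upper}
Fix $t,k,R$ and put $h=h_R(t/k)$. For all $d$ and $0<\epsilon<1$,
\[
N_{t,k,R}(d,\epsilon)\le C\big(\epsilon^{-2}+d^{h/(h+1)}\epsilon^{-2/(h+1)}\big).
\]
\end{theorem}

We may assume that $R$ is finite, since the minimum defining $h_\infty$ is attained. It is convenient to use Poisson sampling. A \emph{substate} is a matrix $\sigma\succeq0$ with $\Tr\sigma\le1$. A \emph{query of cost $x$} to $\sigma$ specifies finitely many effects $E_y\succeq0$ with $\sum_yE_y\preceq I$. It returns independent Poisson counts with means $x\Tr(E_y\sigma)$. An \emph{$R$-batch scheme} makes finitely many queries in $R$ adaptively chosen batches. Its cost is the largest possible total cost of its queries. Several schemes can be run side by side in the same batches.

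For a known nonzero $S\succeq0$, replacing each $E_y$ by $\sqrt SE_y\sqrt S/\|S\|_\op$ shows that
\begin{equation}\label{eq:filtercost}
\text{a query of cost $x$ to $\sqrt S\sigma\sqrt S$ is a query of cost $x\|S\|_\op$ to $\sigma$.}
\end{equation}

Call a function $f(\sigma)$ \emph{$(R,b)$-estimable} if there is a constant $C$ with the following property. For all $D\ge1$ and $0<\tau\le1$, some $R$-batch scheme of cost at most $CD\tau$ has an output $\widehat f$ with
\[
\E|\widehat f-f(\sigma)|^2\le\frac C{D\tau^{b+1}}\qquad\text{for every substate $\sigma$ on $\CC^D$.}
\]
This property persists when $R$ or $b$ increases. A fixed polynomial of bounded $(R,b)$-estimable functions is again $(R,b)$-estimable: clip each estimate to a fixed interval containing its target, and use Lipschitz continuity.

\subsection{Collision estimation in one batch}

Let $g\in\CC^D$ be Gaussian and $z=g^\dagger\sigma g$. Given $g$, let $w_j$ be a product of $j$ independent Poisson variables of mean $\tau z$, with $w_0=1$. For an integer $p\ge1$, each factor has $p$th moment at most $C\tau(1+z)^p$. Also $\E z^i\le i!$ by \eqref{eq:gauss}. Hence
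\begin{equation}\label{eq:w}
\E[w_j\mid g]=(\tau z)^j,\qquad \E\big[(1+z)^2w_j^p\big]\le C_{j,p}\,\tau^j.
\end{equation}

A \emph{pilot of order $j$} produces $D$ independent copies of $(g,w_j)$ in one batch. It draws $g_1,\dots,g_D$ and makes $j$ queries, each of cost $C_0D\tau$, with effects $g_ig_i^\dagger/(C_0D)$. It then multiplies the $j$ counts of each outcome. The effects are valid outside the event in \eqref{eq:gnorm}. On that event the pilot \emph{fails}, and our schemes output zero. In the analysis we define the counts on this event too, with the same conditional law, so that the $D$ pairs are exactly independent.

\begin{lemma}[One batch]\label{lem:base}
For every $\ell\ge1$, the moment $p_\ell$ is $(1,\ell-1)$-estimable.
\end{lemma}

\begin{proof}
For $1\le j\le\ell$, average $w_j/(j!\tau^j)$ over a pilot of order $j$. By \eqref{eq:gauss} and \eqref{eq:w}, the average has mean $c_j(\sigma)$ and variance at most $C/(D\tau^j)$. Failure adds at most $4e^{-D}\le4/D$ to the mean squared error. Finally, $p_\ell$ is a polynomial in $c_1,\dots,c_\ell$.
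\end{proof}

\subsection{Collision filters and recursive moment estimation}

\begin{lemma}[One more batch]\label{lem:step}
Let $m\ge2$, $a\ge1$ and $b\ge0$ be integers, and suppose that $p_m$ is $(R-1,b)$-estimable. Then $\Tr(H_{j_1}\cdots H_{j_m})$ is $(R,a+b)$-estimable for all $j_1,\dots,j_m\in\{0,\dots,a\}$.
\end{lemma}

\begin{proof}
\emph{Layers.} Put $p=2b+6$. For integers $L\ge1$, let
\[
H_{j,L}=\tau^{-j}\,\E\big[\mathbf 1\{w_j\ge L\}\sqrt\sigma gg^\dagger\sqrt\sigma\big].
\]
By \eqref{eq:w}, $\sum_LH_{j,L}=H_j$ and $\Tr H_{j,L}\le CL^{-p}$. The matrices $H_j$ commute, so
\[
\Tr(H_{j_1}\cdots H_{j_m})=\sum_{\mathbf L=(L_1,\dots,L_m)}\Lambda_{\mathbf L},
\qquad \Lambda_{\mathbf L}=\Lambda(H_{j_1,L_1},\dots,H_{j_m,L_m}).
\]
For a given $\mathbf L$, set
\[
Q=L_1\cdots L_m,\qquad n=D\tau^aQ^{-p},\qquad \tau'=\tau Q^{-2}.
\]
Then $|Q^p\Lambda_{\mathbf L}|\le C$. We will estimate $Q^p\Lambda_{\mathbf L}$ with mean squared error at most
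\begin{equation}\label{eq:layer}
C/\big(n(\tau')^{b+1}\big).
\end{equation}
By the choice of $p$, this estimates $\Lambda_{\mathbf L}$ with root mean squared error $CQ^{-2}(D\tau^{a+b+1})^{-1/2}$. Since $\sum_{\mathbf L}Q^{-2}<\infty$, Minkowski's inequality then gives the claimed accuracy, with no need for independence between layers. If $n<1$, the estimate zero satisfies \eqref{eq:layer}. Only finitely many tuples have $n\ge1$, and we now treat them.

\emph{The filters.} In the first batch, run $m$ independent pilots, of orders $j_1,\dots,j_m$. All tuples share these pilots. For the tuple $\mathbf L$, keep a pair $(g,w)$ of pilot $i$ if $w\ge L_i$ and an independent coin with success probability $\tau^{a-j_i}(L_i/Q)^p\le1$ succeeds. By \eqref{eq:w}, the indicator $\chi$ of keeping a pair satisfies
\[
\E[\chi(1+z)^2]\le C\tau^aQ^{-p}=Cn/D.
\]
Let $S_i$ be the sum of $gg^\dagger$ over the vectors kept from pilot $i$, and put $V_i=\sqrt\sigma S_i\sqrt\sigma/n$. Then $\E V_i=L_i^pH_{j_i,L_i}$, so
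\[
\Tr\E V_i\le C,\qquad \Lambda(\E V_1,\dots,\E V_m)=Q^p\Lambda_{\mathbf L}.
\]
The matrix $\sqrt\sigma gg^\dagger\sqrt\sigma$ has trace $z$ and Hilbert--Schmidt norm $z$. Independence of the pairs therefore gives
\[
\E\|V_i-\E V_i\|_\HS^2\le C/n,\qquad \operatorname{Var}(\Tr V_i)\le C/n.
\]
The number of kept vectors has mean and variance at most $Cn$. Let $\mathcal G$ be the event that no pilot fails, at most $C_1n$ vectors are kept in total, and $\sum_i\Tr V_i\le C_1$. For a large enough constant $C_1$, Chebyshev's inequality, \eqref{eq:gnorm} and $n\le D$ give $\Pr(\mathcal G^c)\le C/n$.

\emph{The remaining batches.} If a pilot fails or more than $C_1n$ vectors are kept, output zero for this tuple. Otherwise, for each nonempty $J\subseteq[m]$, put $S_J=\sum_{i\in J}S_i$ and
\[
\sigma_J=\sqrt{S_J}\,\sigma\sqrt{S_J}/(C_1n).
\]
This matrix is supported on a known subspace, which we embed in $\CC^{D'}$ with $D'=\lceil C_1n\rceil$. It has the same nonzero eigenvalues as $\sum_{i\in J}V_i/C_1$, so it is a substate on $\mathcal G$. Run the assumed scheme for $p_m$ on each $\sigma_J$, with parameters $D',\tau'$, and clip its output to $[0,1]$. Insert the results, multiplied by $C_1^m$, into \eqref{eq:polar}.

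On $\mathcal G$, this estimates $\Lambda(V_1,\dots,V_m)$ with conditional mean squared error \eqref{eq:layer}. Also on $\mathcal G$, all the $V_i$ and $\E V_i$ are positive with bounded trace. Since $m\ge2$, changing one argument at a time and using Cauchy--Schwarz gives
\[
|\Lambda(V_1,\dots,V_m)-\Lambda(\E V_1,\dots,\E V_m)|\le C\sum_i\|V_i-\E V_i\|_\HS.
\]
The right side has second moment at most $C/n$. Outside $\mathcal G$, both the estimate and its target are bounded, which contributes another $C/n$. This proves \eqref{eq:layer}.

\emph{Cost.} The pilots cost $CD\tau$. When none fails, $\|S_J\|_\op\le mC_0D$. By \eqref{eq:filtercost}, the tuple $\mathbf L$ then costs at most $C(D/n)D'\tau'\le CD\tau Q^{-2}$. These costs sum to $CD\tau$. All the inner schemes run side by side in batches $2,\dots,R$.
\end{proof}

\begin{proposition}[Single-copy schemes]\label{prop:scheme}
For all finite $R\ge1$ and all $\ell\ge1$, the moment $p_\ell$ is $(R,h_R(\ell))$-estimable.
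\end{proposition}

\begin{proof}
We use induction on $R$, and for fixed $R$ on $\ell$. Lemma~\ref{lem:base} covers $R=1$. For $R\ge2$ we may assume $h_R(\ell)<h_{R-1}(\ell)$. Then every entry of a minimizer $(a_1,\dots,a_R)$ in \eqref{eq:h} is positive. Put $a=a_1$, $b=h_R(\ell)-a$ and $m=\prod_{i\ge2}(1+a_i)\ge2$.

Since $h_{R-1}(m)\le b$, the moment $p_m$ is $(R-1,b)$-estimable. Minimality gives $m<\ell\le m(1+a)$. We can therefore write $\ell=m+j_1+\dots+j_m$ with $0\le j_i\le a$. By \eqref{eq:gauss}, $\Tr(H_{j_1}\cdots H_{j_m})$ equals $j_1!\cdots j_m!\,p_\ell$ plus a polynomial in $p_1,\dots,p_{\ell-1}$. Lemma~\ref{lem:step} estimates the trace, and the induction hypothesis estimates the lower moments.
\end{proof}

\subsection{Joint measurements}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\mathsf V_j$ be the cyclic shift of $j\le k$ registers. Apply the Kraus operator $(I+\mathsf V_j)/2$ to $\rho^{\otimes j}$ and keep the first register. The unnormalized output is the substate $\sigma_j=(\rho+\rho^j)/2$.

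Put $m=\lceil t/k\rceil$, so that $h=h_R(m)$. Write $t=j_1+\dots+j_m$ with $1\le j_i\le k$. Then
\[
p_t(\rho)=\Lambda(2\sigma_{j_1}-\sigma_1,\dots,2\sigma_{j_m}-\sigma_1).
\]
By multilinearity and \eqref{eq:polar}, this is a fixed linear combination of $m$th moments of fixed mixtures of $\sigma_1,\dots,\sigma_k$.

To make a query of cost $x$ to such a mixture, perform a Poisson number of trials with mean $x$. Each trial chooses $j$ according to the mixture, applies the operation above, and measures the output if the operation succeeds. A trial is one POVM on at most $k$ copies. By Poisson splitting, the counts have the required law.

Embed $\CC^d$ in $\CC^D$ for some $D\ge d$. Proposition~\ref{prop:scheme} gives a $(k,R)$-protocol with mean squared error at most $C_2/(D\tau^{h+1})$, which uses at most $C_3D\tau$ copies in expectation. Take
\[
D=\max\{d,\lceil6C_2/\epsilon^2\rceil\},\qquad \tau=\big(6C_2/(D\epsilon^2)\big)^{1/(h+1)}\le1,
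\]
and stop if more than $6C_3D\tau$ copies would be used. By Markov's inequality, stopping and an error above $\epsilon$ each have probability at most $1/6$. The budget $6C_3D\tau$ has the stated order.
\end{proof}

\section{Lower bounds}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $t,k,R$ and put $h=h_R(t/k)$. There are $c,\epsilon_t>0$ such that, for all $d\ge2$ and $0<\epsilon\le\epsilon_t$,
\[
N_{t,k,R}(d,\epsilon)\ge c\max\big\{\epsilon^{-2},\ d^{h/(h+1)}\epsilon^{-2/(h+1)}\big\}.
\]
\end{theorem}

The first term is standard. The states $\operatorname{diag}(x,1-x,0,\dots,0)$ with $x=3/4$ and $x=3/4+C\epsilon\le7/8$ have $t$th moments more than $2\epsilon$ apart, for a suitable $C$. Any measurement on $N$ copies can be simulated from $N$ coin flips of bias $x$. The two laws of these flips have relative entropy $\mathcal O(N\epsilon^2)$, so Pinsker's inequality forces $N=\Omega(\epsilon^{-2})$.

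The second term is $\mathcal O(\epsilon^{-2})$ if $h=0$, if $\epsilon\le d^{-1/2}$, or if $d$ is bounded. From now on, assume that $h\ge1$, $\epsilon>d^{-1/2}$ and $d$ is large. All $o(1)$ terms below tend to zero as $d\to\infty$, uniformly in $\epsilon$ and in the protocol.

\subsection{Hard ensembles and the testing reduction}

Following~\cite{Liu}, let
\[
\lambda_j(\theta)=\frac{1+\cos(\theta+2\pi j/t)}t,\qquad 1\le j\le t,\quad 0\le\theta\le\pi/t.
\]
These weights are nonnegative, sum to one, and satisfy $\sum_j|\lambda_j'|\le1$. In $\sum_j\lambda_j^\ell$, only the Fourier frequencies divisible by $t$ survive. The sum is therefore constant for $\ell<t$. For $\ell=t$ it is a constant plus $2^{1-t}t^{1-t}\cos(t\theta)$. Hence
\begin{equation}\label{eq:path}
\sum_j\lambda_j'\lambda_j^{\ell-1}=0\quad(1\le\ell<t),\qquad
\Delta:=\sum_j\lambda_j(0)^t-\sum_j\lambda_j(\pi/t)^t=2^{2-t}t^{1-t}.
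\end{equation}
Define $\alpha$ by $\alpha^t\Delta=8\epsilon$, and take $\epsilon_t$ small enough that $\alpha\le1/40$. For independent standard complex Gaussian vectors $g_1,\dots,g_t\in\CC^d$, put
\[
W_\theta=\alpha\sum_j\lambda_j(\theta)g_jg_j^\dagger,\qquad
\rho(W)=\frac{I+W-\mathcal D(W)}d,\qquad \mathcal D(W)=\frac{\Tr W}dI.
\]
Call $W$ \emph{admissible} if $W\succeq0$ and $\Tr W\le d/2$. In that case $\rho(W)$ is a state and $\rho(W)\succeq I/(2d)$.

Consider an estimator that uses $N$ copies. By adding ignored copies and trivial measurements, we may assume that it has exactly $T$ \emph{steps}, each a POVM on exactly $k$ copies. If $R=\infty$, take $T=N$. Otherwise take $T=RN$, with $N$ steps in each batch. We will only need budgets with $kT\le d$, and we write
\[
\tau=T/d\le1.
\]
Let the test accept when the estimate exceeds the midpoint of the two endpoint values of $\alpha^t\sum_j\lambda_j(\theta)^t$. For admissible $W$, its acceptance probability is
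\[
F(W)=\Tr\big[E_{\rm acc}\,\rho(W)^{\otimes kT}\big]
\]
for some $0\preceq E_{\rm acc}\preceq I$. This formula defines a polynomial in the entries of an arbitrary matrix $W$. Put $G(\theta)=\E F(W_\theta)$. With $\partial_{ab}=\partial/\partial W_{ba}$, define the matrix $\partial^\ell F$ by
\[
(\partial^\ell F)_{a_0a_\ell}=\sum_{a_1,\dots,a_{\ell-1}}\partial_{a_0a_1}\partial_{a_1a_2}\cdots\partial_{a_{\ell-1}a_\ell}F.
\]

\begin{lemma}[Inadmissible matrices and the endpoint gap]\label{lem:gap}
Fix $\ell\ge1$. Uniformly in $\theta$, the event that $W_\theta$ is inadmissible has probability $o(1)$. It contributes $o(1)$ to the expectations of $|F|$, $|\Tr\partial^\ell F|$ and $\|g_j\|^2\|\partial^\ell F\|_\HS$ at $W_\theta$. Moreover,
\[
G(0)-G(\pi/t)\ge1/3-o(1).
\]
\end{lemma}

\begin{proof}
For $W\succeq0$, the trace norm of $\rho(W)$ is at most $1+2\Tr W/d$. That of $\partial_{ab}\rho$ is at most $2/d$. Since $kT\le d$, every partial derivative of $F$ of order $\ell\ge0$ is at most $2^\ell e^{2\Tr W}$ in modulus. Thus $|\Tr\partial^\ell F|$ and $\|\partial^\ell F\|_\HS$ are at most $(2d)^\ell e^{2\Tr W}$. Next,
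\[
\E\big[\mathbf 1\{\Tr W_\theta>d/2\}e^{4\Tr W_\theta}\big]\le e^{-d/2}\prod_j(1-5\alpha\lambda_j)^{-d}\le e^{-d/2+10\alpha d}\le e^{-d/4}.
\]
Cauchy--Schwarz and $\E\|g_j\|^4\le2d^2$ give the first assertions.

The nonzero eigenvalues of $W_\theta/(\alpha d)$ are those of the $t\times t$ matrix with entries $\sqrt{\lambda_i\lambda_j}\,g_i^\dagger g_j/d$. This matrix does not depend on $\alpha$, and it converges in probability to $\operatorname{diag}(\lambda)$. For admissible $W$ of rank at most $t$, we have $p_t(\rho(W))=\Tr[(W/d)^t]+\mathcal O(1/d)$, and $1/d=o(\epsilon)$. So, with probability $1-o(1)$, $W_\theta$ is admissible and $p_t(\rho(W_\theta))$ is within $\epsilon$ of $\alpha^t\sum_j\lambda_j^t$. The two endpoint values differ by $8\epsilon$. On this event, therefore, $F\ge2/3$ at $\theta=0$ and $F\le1/3$ at $\theta=\pi/t$. On all other admissible matrices, $0\le F\le1$.
\end{proof}

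\begin{lemma}[Finite expansion of the derivative]\label{lem:expand}
For every integer $s>t$,
\[
G'(\theta)=\sum_{\ell=t}^{s-1}\alpha^\ell\Big(\sum_j\lambda_j'\lambda_j^{\ell-1}\Big)\E\Tr\partial^\ell F(W_\theta)
+\alpha^s\sum_j\lambda_j'\lambda_j^{s-1}\,\E\big[g_j^\dagger\,\partial^sF(W_\theta)\,g_j\big].
\]
\end{lemma}

\begin{proof}
The chain rule gives $G'=\alpha\sum_j\lambda_j'\E[g_j^\dagger(\partial F)g_j]$. On polynomials in $W_\theta$, the derivative with respect to the $a$th coordinate of $g_j$ acts as $\alpha\lambda_j\sum_c\bar g_{j,c}\partial_{ca}$. Integration by parts thus yields
\[
\E\big[g_j^\dagger(\partial^\ell F)g_j\big]=\E\Tr\partial^\ell F+\alpha\lambda_j\,\E\big[g_j^\dagger(\partial^{\ell+1}F)g_j\big].
\]
Apply this for $\ell=1,\dots,s-1$. The terms with $\ell<t$ vanish by \eqref{eq:path}.
\end{proof}

The next four subsections prove the following estimate, which involves no prior.

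\begin{proposition}[Derivatives at a fixed state]\label{prop:deriv}
For every fixed $\ell\ge1$, every $(k,R)$-protocol with $kT\le d$, and every admissible $W$,
\[
|\Tr\partial^\ell F(W)|^2\le Cd\,\tau^{1+h_R(\ell/k)},\qquad
\|\partial^\ell F(W)\|_\HS^2\le Cd\,\tau^{h_R(\ell/k)}.
\]
\end{proposition}

\subsection{From derivatives to tensor networks}\label{sec:networks}

Fix an admissible $W$ and write $\rho=\rho(W)$. By convexity we may also fix the random seed. Until Section~\ref{sec:finish}, expectations refer to running the protocol on $\rho$. We use notation for discrete outcomes and omit zero effects. For a general POVM, replace the effects by their densities with respect to its trace measure. These densities are bounded, which justifies differentiation under the integral.

Suppose that step $n$ uses the POVM $\{E_y\}$ and has outcome $y$. Put $q_n(W)=\Tr[E_y\rho(W)^{\otimes k}]$, with $E_y$ held fixed. Let $\gamma=k!\,4^k$. For $1\le b\le k$, define an operator on $(\CC^d)^{\otimes b}$ by
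\[
\big(Y_n^{(b)}\big)_{a_1\dots a_b,\,c_1\dots c_b}=\frac{\partial_{a_1c_1}\cdots\partial_{a_bc_b}q_n}{\gamma\,q_n}.
\]
Derivatives of $q_n$ of order above $k$ vanish.

\begin{lemma}[One measurement]\label{lem:one}
There are operators $P_n^{(b)}\succeq0$, determined by the first $n$ outcomes, such that
\[
-P_n^{(b)}\preceq Y_n^{(b)}\preceq P_n^{(b)},\quad \Tr P_n^{(b)}\le1,\quad
\E[Y_n^{(b)}\mid\text{past}]=0,\quad \E[P_n^{(b)}\mid\text{past}]\preceq I/d^b.
\]
Both operators depend only on the effect observed at step $n$ and on $W$.
\end{lemma}

\begin{proof}
Take an injection $\iota:[b]\to[k]$. Contract $E_y$ with $\rho$ in every register outside the image of $\iota$, order the remaining registers by $\iota$, and divide by $d^bq_n$. Call the result $X_\iota\succeq0$. Since $I/d\preceq2\rho$, we have $\Tr X_\iota\le2^b$. The outcome $y$ has conditional probability $q_n$, and $\sum_yE_y=I$, so $\E[X_\iota\mid\text{past}]=I/d^b$.

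The map $\mathcal D$ is self-adjoint, so the product rule gives
\[
Y_n^{(b)}=\gamma^{-1}\sum_\iota(\id-\mathcal D)^{\otimes b}(X_\iota).
\qquad\text{Set}\quad
P_n^{(b)}=\gamma^{-1}\sum_\iota(\id+\mathcal D)^{\otimes b}(X_\iota).
\]
There are at most $k!$ injections. The map $\mathcal D$ is completely positive, preserves traces, and fixes $I$. All four properties follow.
\end{proof}

Regard the $\ell$ derivatives as \emph{positions} $1,\dots,\ell$, with $x+1$ the successor of $x$. For $\partial^\ell F$, position $\ell$ has no successor; this is the \emph{path case}. For $\Tr\partial^\ell F$, its successor is position $1$; this is the \emph{cycle case}. Let $\mathcal B$ be a partition of the positions into \emph{blocks} of size at most $k$. Draw an arc from a block $B$ to a different block $B'$ if some position of $B$ has its successor in $B'$. Connectivity of sets of blocks always ignores the directions of arcs.

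Suppose that each block $B$ carries an operator $S_B$ on $(\CC^d)^{\otimes B}$. Each position then has a \emph{row leg} and a \emph{column leg}. For $U\subseteq\mathcal B$, form the tensor $M(U)$ from $\bigotimes_{B\in U}S_B$ as follows. Whenever a position and its successor both belong to blocks of $U$, contract the column leg of the first with the row leg of the second. The other legs are \emph{free}. Let $c(U)$ be the number of connected components of $U$, and define
\[
\Phi(U)=\frac{\|M(U)\|_\HS^2}{d^{c(U)}},\qquad\Phi(\emptyset)=1.
\]
The tensor $M(U)$ is the tensor product of the tensors of its components, so $\Phi$ is multiplicative over components.

Every $U$ is called \emph{open}, except $U=\mathcal B$ in the cycle case. The positions of an open set form disjoint directed paths. Each path begins with a free row leg and ends with a free column leg.

The probability of a record is $\prod_nq_n$. Apply the product rule, and group together the derivatives that act on the same step. In the path and cycle cases respectively, $\partial^\ell F$ and $\Tr\partial^\ell F$ equal
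\[
\E\Big[\mathbf 1\{\text{accept}\}\sum_{\mathcal B}\gamma^{|\mathcal B|}\sum_{\nu:\mathcal B\to[T]\text{ injective}}M(\mathcal B)\big|_{S_B=Y_{\nu(B)}^{(|B|)}}\Big].
\]
As in~\cite{Liu}, we remove the injectivity constraint by coloring. Assign each step independently to a uniformly random block, and let $I_B$ be the set of steps assigned to $B$. Put
\begin{equation}\label{eq:SB}
S_B=\sum_{n\in I_B}Y_n^{(|B|)},\qquad P_B=\sum_{n\in I_B}P_n^{(|B|)}.
\end{equation}
The tensor $M(\mathcal B)$ is linear in each $S_B$. So the sum over $\nu$ equals $|\mathcal B|^{|\mathcal B|}$ times the average of $M(\mathcal B)$ over colorings. If $R$ is finite, we also split each $I_B$ by batch, which gives $R^{|\mathcal B|}$ terms.

The set $\mathcal B$ is connected and has at least $\ell/k$ blocks. By the triangle inequality and Cauchy--Schwarz, Proposition~\ref{prop:deriv} is therefore a consequence of the next statement.

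\begin{proposition}[Network bounds]\label{prop:net}
Let $(I_B)_{B\in\mathcal B}$ be fixed disjoint sets of steps. If $R$ is finite, assume that each lies within one batch. With the operators \eqref{eq:SB}, every open $U$ satisfies
\[
\E\Phi(U)\le C\tau^{h_R(|U|+1)}.
\]
In the cycle case, $\E\Phi(\mathcal B)\le C\tau^{1+h_R(|\mathcal B|)}$.
\end{proposition}

\subsection{Deterministic bounds for connected networks}

We view a matrix $A$ whose rows are indexed by a basis of $(\CC^d)^{\otimes B}$ as a tensor with $|B|+1$ legs. Its column index counts as a single \emph{auxiliary} leg. For an operator $P$ on $(\CC^d)^{\otimes B}$ and a nonempty $J\subseteq B$, write $P^J=\Tr_{B\setminus J}P$ for its marginal on $J$. Every flattening of $A$ separates some such $J$ from the remaining legs, so
\begin{equation}\label{eq:marg}
\|A\|_\fl^2=\max_{\emptyset\ne J\subseteq B}\big\|(AA^\dagger)^J\big\|_\op.
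\end{equation}

\begin{lemma}[Norms of a connected network]\label{lem:orient}
Let $K$ be open and connected, and let $S_B=A_B\widetilde A_B^\dagger$ for $B\in K$. Then
\[
\|M(K)\|_\fl\le\prod_{B\in K}\|A_B\|_\fl\|\widetilde A_B\|_\fl.
\]
If any one factor on the right is replaced by the corresponding Hilbert--Schmidt norm, the product bounds $\|M(K)\|_\HS$.
\end{lemma}

\begin{proof}
Split each block into two vertices. The vertex $B^{\rm r}$ carries $A_B$ and the row legs of $B$. The vertex $B^{\rm c}$ carries the complex conjugate of $\widetilde A_B$ and the column legs. Join the two by their auxiliary leg. Together with the contracted legs of $M(K)$, this gives a connected graph $\mathcal N$ without loops.

We claim that after any one vertex is deleted, every other vertex can still reach a vertex with a free leg. By symmetry, let the deleted vertex be $B^{\rm r}$. From $B^{\rm c}$, start at the last position of $B$ on some path, and follow that path forward to its free column leg. From a vertex of another block, follow a path backward. This walk either reaches a free row leg without meeting $B$, or first meets $B$ at $B^{\rm c}$. This proves the claim.

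Now split the free legs into two nonempty sets. Attach one set to a new vertex $v_-$ and the other to a new vertex $v_+$, and add the edge $v_-v_+$. By the claim, deleting a vertex of $\mathcal N$ leaves this graph connected. So does deleting $v_-$ or $v_+$, because $\mathcal N$ is connected. Order the vertices by Lemma~\ref{lem:st}. At each vertex of $\mathcal N$, treat the legs to earlier vertices as inputs and the others as outputs. Both sets are nonempty. The chosen flattening of $M(K)$ is then the composition, in this order, of flattenings of the vertex tensors, each tensored with an identity. This proves the first bound.

For the second, let $v_-$ be the chosen vertex of $\mathcal N$. Attach all free legs to a new vertex $v_+$, and add the edge $v_-v_+$. Lemma~\ref{lem:st} applies for the same reasons. Now $M(K)$ is obtained by applying flattenings of the other vertex tensors to the tensor at $v_-$, viewed as a vector.
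\end{proof}

When $\tau$ is nearly constant, the marginals of $P_B$ can have a few eigenvalues that grow with $d$. We separate those eigenvalues to avoid a logarithmic loss.

Let $V$ be open, and suppose that $-P_B\preceq S_B\preceq P_B$ for $B\in V$. For each integer $u\ge2$, define a projector $\Pi_u$ on $\CC^d$ as follows. If some marginal $P_B^J$ with $B\in V$ and $|J|\ge2$ has norm above $u$, put $\Pi_u=0$. Otherwise, consider all eigenvectors with eigenvalue above $u$ of all one-position marginals of the $P_B$, and let $\Pi_u$ project onto their orthogonal complement. These projectors increase with $u$ and eventually equal $I$. Set
\begin{equation}\label{eq:xi}
r_u=d-\rank\Pi_u,\qquad \kappa=\ell+1,\qquad \xi(V)=\sum_{u\ge\kappa}(u+1)^\ell\sqrt{r_u/d}.
\end{equation}

\begin{lemma}[Truncation]\label{lem:trunc}
Let $K\subseteq V$ be connected. Let $M^u(K)$ be the tensor $M(K)$ with each $S_B$ replaced by $\Pi_u^{\otimes B}S_B\Pi_u^{\otimes B}$. Then
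\[
\|M^u(K)\|_\fl\le u^{|K|},\qquad
\|M^{u+1}(K)-M^u(K)\|_*\le C(u+1)^{|K|}\sqrt{r_u/d}.
\]
If the $P_B$ are given by \eqref{eq:SB} for fixed sets of steps, then $\E\,\xi(V)^2\le C\tau^\kappa$.
\end{lemma}

\begin{proof}
Write $S_B=P_B^{1/2}O_BP_B^{1/2}$ with $\|O_B\|_\op\le1$. Take $A_B=P_B^{1/2}O_B$ and $\widetilde A_B=P_B^{1/2}$. If $A$ is either matrix, then $AA^\dagger\preceq P_B$. Put $A^u=\Pi_u^{\otimes B}A$. Removing the projectors from the registers that are traced out can only increase a marginal of a positive operator. Thus
\[
\big(A^u(A^u)^\dagger\big)^J\preceq\Pi_u^{\otimes J}P_B^J\Pi_u^{\otimes J}\preceq uI.
\]
By \eqref{eq:marg}, $\|A^u\|_\fl\le\sqrt u$, and Lemma~\ref{lem:orient} gives the first bound.

The projector $\Pi_{u+1}^{\otimes B}-\Pi_u^{\otimes B}$ is dominated by the sum, over $x\in B$, of $\Pi_{u+1}-\Pi_u$ acting on register $x$. Hence
\[
\|A^{u+1}-A^u\|_\HS^2\le\sum_{x\in B}\Tr\big[(\Pi_{u+1}-\Pi_u)P_B^{\{x\}}\big]\le k(u+1)r_u.
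\]
Change the $2|K|$ factors from level $u$ to level $u+1$ one at a time. The second part of Lemma~\ref{lem:orient} then gives the second bound.

Finally, by Lemma~\ref{lem:one}, Lemma~\ref{lem:tail} applies to each marginal $P_B^J$ with $D=d^{|J|}$. For $|J|=1$, the expected number of eigenvalues above $u$ is at most $d(e\tau/u)^u$. For $|J|=j\ge2$ and $u\ge2$, the probability that there is such an eigenvalue is at most
\[
d^{j-(j-1)u}(e\tau/u)^u\le(e\tau/u)^u.
\]
Therefore $\E r_u\le Cd(e\tau/u)^u$. Minkowski's inequality and $\tau\le1$ give
\[
\big(\E\,\xi(V)^2\big)^{1/2}\le C\tau^{\kappa/2}\sum_{u\ge\kappa}(u+1)^\ell(e/u)^{u/2}\le C\tau^{\kappa/2}.\qedhere
\]
\end{proof}

\subsection{Removing one block}

Let $B\in U$. A component $K$ of $U\setminus\{B\}$ is \emph{upstream} if there is an arc from $K$ to $B$ but none from $B$ to $K$. It is \emph{downstream} if there is an arc from $B$ to $K$ but none from $K$ to $B$. A \emph{peel at $B$} deletes $B$, together with either all upstream components or all downstream components. Every component is kept by at least one of the two peels.

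\begin{lemma}[Peeling]\label{lem:peel}
Let $U'$ result from $U\subseteq\mathcal B$ by a peel at $B$. Fix operators $-P_{B'}\preceq S_{B'}\preceq P_{B'}$ for $B'\in U\setminus\{B\}$. Let $Y,P$ be random operators on $(\CC^d)^{\otimes B}$ with
\[
-P\preceq Y\preceq P,\qquad \Tr P\le1,\qquad \E P\preceq I/d^{|B|}.
\]
Then, with $S_B=Y$,
\[
\E\Phi(U)\le\frac Cd\Big(\Phi(U')+\xi(U\setminus\{B\})^2\Big).
\]
\end{lemma}

\begin{proof}
Let $K_1,\dots,K_q$ be the components of $U\setminus\{B\}$. They are open. Put $M_j=M(K_j)$ and $b=|B|$. For arbitrary tensors $Z_j$ with the same legs as $M_j$, let $\mathcal T(Y;Z)$ be their contraction with $Y$ in the pattern of $M(U)$. Define
\[
\Gamma(Z_1,\dots,Z_q)=\Big(d^{-c(U)}\,\E\|\mathcal T(Y;Z)\|_\HS^2\Big)^{1/2}.
\]
This is a seminorm in each argument, and $\Gamma(M_1,\dots,M_q)^2=\E\Phi(U)$.

\emph{Counting legs.} We first show that, for either peel,
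\begin{equation}\label{eq:legs}
\Gamma(Z)\le d^{-1/2}\prod_{j\text{ deleted}}\|Z_j\|_\fl\prod_{j\text{ kept}}\|Z_j\|_*.
\end{equation}
By the symmetry between rows and columns, suppose that the downstream components are deleted. Consider $vv^\dagger$ in place of $Y$, for a unit vector $v$. Then $v$ occupies the row legs of $B$, and $\bar v$ occupies its column legs.

A downstream tensor is attached only to $\bar v$. At least one of its legs is attached, and its column legs are not. So it acts on $\bar v$ as a flattening. Applying all downstream tensors to $\bar v$ produces a tensor $w$ with
\[
\|w\|_\HS\le\omega:=\prod_{j\text{ deleted}}\|Z_j\|_\fl.
\]
Let $\mathsf Lv$ be the tensor formed from $v$ and all kept tensors by performing only the contractions between them and the row legs of $B$. The map $\mathsf L$ is linear. Every remaining contraction involves a column leg of $B$, so it joins $w$ to $\mathsf Lv$. This includes contractions between two positions of $B$. Hence $\|\mathcal T(vv^\dagger;Z)\|_\HS\le\omega\|\mathsf Lv\|_\HS$.

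Diagonalize the positive operators $(P+Y)/2$ and $(P-Y)/2$. This gives $Y=\sum_i\pm\mu_iv_iv_i^\dagger$ and $P=\sum_i\mu_iv_iv_i^\dagger$, with unit vectors $v_i$, weights $\mu_i\ge0$, and $\sum_i\mu_i\le1$. By Cauchy--Schwarz,
\[
\E\|\mathcal T(Y;Z)\|_\HS^2\le\omega^2\,\E\Tr(\mathsf L^\dagger\mathsf LP)\le\omega^2d^{-b}\|\mathsf L\|_\HS^2.
\]
Let $f$ be the number of row legs of $B$ attached to kept tensors. The map $\mathsf L$ is the identity on the other $b-f$ row legs, so
\[
\|\mathsf L\|_\HS^2=d^{b-f}\prod_{j\text{ kept}}\|Z_j\|_\HS^2.
\]
A kept component adjacent to $B$ is not downstream, so it uses at least one of these $f$ legs. Exactly $c(U)-1$ components are not adjacent to $B$. Thus at most $f+c(U)-1$ components are kept. The total power of $d$ in our bound for $\Gamma^2$, written in terms of $\|\cdot\|_*$, is therefore at most
\[
-c(U)-b+(b-f)+\big(f+c(U)-1\big)=-1.
\]
This proves \eqref{eq:legs}.

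\emph{Removing the truncation.} Every component is kept by one of the two peels. So \eqref{eq:legs} and \eqref{eq:star} imply, for every $j$,
\begin{equation}\label{eq:anyj}
\Gamma(Z)\le d^{-1/2}\|Z_j\|_*\prod_{i\ne j}\|Z_i\|_\fl.
\end{equation}
Apply Lemma~\ref{lem:trunc} with $V=U\setminus\{B\}$, and write $M_j^u=M^u(K_j)$ and $\xi=\xi(V)$. For large $u$ we have $M_j^u=M_j$. Pass from level $u$ to level $u+1$ in one argument at a time. By \eqref{eq:anyj}, each change alters $\Gamma$ by at most $Cd^{-1/2}(u+1)^\ell\sqrt{r_u/d}$. Sum over $u\ge\kappa$, and use \eqref{eq:legs} at level $\kappa$ for the given peel:
\[
\Gamma(M_1,\dots,M_q)\le Cd^{-1/2}\Big(\prod_{j\text{ kept}}\|M_j^\kappa\|_*+\xi\Big).
\]
The same telescoping, applied to the product and using \eqref{eq:star}, gives
\[
\prod_{j\text{ kept}}\|M_j^\kappa\|_*\le\prod_{j\text{ kept}}\|M_j\|_*+C\xi=\Phi(U')^{1/2}+C\xi.
\]
Combining the last two displays and squaring proves the lemma.
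\end{proof}

In the cycle case, every path of positions in $\mathcal B\setminus\{B\}$ both leaves $B$ and returns to it. No component is then upstream or downstream. A peel of the whole cycle therefore deletes only $B$.

\subsection{Unlimited and limited adaptivity}

\begin{proof}[Proof of Proposition~\ref{prop:net} for $R=\infty$]
Let $M_n(U)$ and $\Phi_n(U)$ be defined using only the first $n$ steps in \eqref{eq:SB}. The sets $I_B$ are disjoint, so step $n$ changes at most one operator. If $n\in I_B$ with $B\in U$, the increment $M_n(U)-M_{n-1}(U)$ is the network with $Y_n^{(|B|)}$ at $B$ and the operators of time $n-1$ elsewhere. Otherwise the increment is zero. By Lemma~\ref{lem:one}, $M_n(U)$ is a martingale. It starts at zero when $U\ne\emptyset$.

Martingale increments are orthogonal in $L^2$. Choose a peel $U_B$ at each $B\in U$, and apply Lemma~\ref{lem:peel} to each increment, conditionally on the past. With Lemma~\ref{lem:trunc}, we obtain
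\begin{equation}\label{eq:recinf}
\max_{n\le T}\E\Phi_n(U)\le C\tau\Big(\max_{B\in U}\max_{n\le T}\E\Phi_n(U_B)+\tau^\kappa\Big).
\end{equation}
For open $U$, choose the peel that keeps more blocks. Then $|U_B|\ge(|U|-1)/2$, so
\[
h_\infty(|U_B|+1)\ge h_\infty(|U|+1)-1.
\]
Also $h_\infty(|U|+1)\le\ell<\kappa$. Induction on $|U|$, starting from $\Phi(\emptyset)=1$, gives $\E\Phi_n(U)\le C\tau^{h_\infty(|U|+1)}$ for all $n\le T$. For the whole cycle, $U_B=\mathcal B\setminus\{B\}$ is open, and one more use of \eqref{eq:recinf} gives the second assertion.
\end{proof}

For finite $R$ we may choose the order in which the blocks of one batch are peeled. The next lemma makes that choice.

\begin{lemma}[Peeling a batch]\label{lem:batch}
Mark $a$ blocks of $U$. There is a sequence of exactly $a$ peels, one at each marked block, whose final set $U''$ satisfies
\[
(1+a)(|U''|+1)\ge|U|+1.
\]
\end{lemma}

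\begin{proof}
Call a sequence \emph{complete} if it consists of one peel at each marked block. In particular, it never deletes a marked block as part of a component. We claim that a connected $U$ has $a+1$ complete sequences such that every unmarked block survives in at least one of them.

The claim implies the lemma. In each component of a general $U$, choose the sequence that keeps the most blocks. It keeps at least a fraction $1/(a+1)$ of the unmarked blocks there. So $|U''|\ge(|U|-a)/(a+1)$, as required.

We prove the claim by induction on $a$. For $a=0$ use the empty sequence, and for $a=1$ use the two peels. Let $a\ge2$. Call a marked block $B$ a \emph{leaf} if all other marked blocks lie in one component of $U\setminus\{B\}$, called its \emph{core}. There are at least two leaves, because every end vertex of a minimal tree containing the marked blocks is one. At a leaf, some peel keeps the core. Call such a peel \emph{safe}. It deletes no other marked block.

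Fix a leaf $B$ and a safe peel at it. Let $\mathcal K$ be the family of components that this peel deletes. Follow the peel by each of the $a$ sequences that induction supplies for the core. Those sequences do not affect the other kept components. Together they cover every unmarked block outside $\mathcal K$.

For the last sequence, repeatedly make a safe peel at a leaf other than $B$, and continue within its core, until $B$ is the only marked block. The union of $B$ and the members of $\mathcal K$ is connected and contains no other marked block. It therefore stays inside each core. At the end, the members of $\mathcal K$ are intact and have their original arcs to or from $B$. Finish with the peel at $B$ of the opposite type to the one fixed above. This keeps all of $\mathcal K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:net} for finite $R$]
Let $\beta(B)$ be a batch containing $I_B$. Suppose that $B$ maximizes $\beta$ on $U$. Condition on all batches before $\beta(B)$, and on the outcomes of batch $\beta(B)$ outside $I_B$. This fixes the operators of every other block in $U$. The pairs $(Y_n^{(|B|)},P_n^{(|B|)})$ with $n\in I_B$ are conditionally independent. They satisfy the conclusions of Lemma~\ref{lem:one} under this conditioning, because their POVMs depend only on earlier batches.

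Thus $M(U)$ is a sum of at most $T$ conditionally independent centered terms. Lemmas~\ref{lem:peel} and~\ref{lem:trunc} give, for either peel $U'$ at $B$,
\begin{equation}\label{eq:recR}
\E\Phi(U)\le C\tau\big(\E\Phi(U')+\tau^\kappa\big).
\end{equation}

We show by induction on $r$ that $\E\Phi(U)\le C\tau^{h_r(|U|+1)}$ whenever $U$ is open and $\beta\le r$ on $U$. For $r=0$ the set is empty. For $r\ge1$, mark the $a$ blocks with $\beta(B)=r$, and apply \eqref{eq:recR} along the sequence of Lemma~\ref{lem:batch}. The final set $U''$ has $\beta\le r-1$. Hence, by \eqref{eq:hprop},
\[
\E\Phi(U)\le C\big(\tau^{a+h_{r-1}(|U''|+1)}+\tau^\kappa\big)\le C\tau^{h_r(|U|+1)}.
\]
The case $r=R$ is the first assertion. For the whole cycle, apply \eqref{eq:recR} once with $U'=\mathcal B\setminus\{B\}$, and then use the bound for open sets.
\end{proof}

By Section~\ref{sec:networks}, this also proves Proposition~\ref{prop:deriv}.

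\subsection{Completion of the lower bound}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that an estimator uses $N\le c\,d^{h/(h+1)}\epsilon^{-2/(h+1)}$ copies. Since $\epsilon>d^{-1/2}$, we have $N\le cd$. So $kT\le d$ when $c$ is small. Since $\alpha^t=8\epsilon/\Delta$,
\[
\eta:=d\,\alpha^{2t}\tau^{h+1}\le Cc^{h+1},
\]
with $C$ independent of $c$. Apply Lemma~\ref{lem:expand} with the fixed order
\[
s=\max\{4t,\ 2^{4(h+1)}k\}.
\]
Then $h_R(s/k)\ge4(h+1)$ by \eqref{eq:hprop}. Inadmissible matrices contribute $o(1)$ by Lemma~\ref{lem:gap}. On admissible matrices we use Proposition~\ref{prop:deriv}. Each term with $t\le\ell<s$ is at most
\[
C\alpha^t\big(d\tau^{h+1}\big)^{1/2}=C\sqrt\eta.
\]
Since $\E\|g_j\|^2=d$, the remainder is at most
\[
C\alpha^{4t}\,d\,\big(d\tau^{4(h+1)}\big)^{1/2}=C\eta^2d^{-1/2}=o(1).
\]
Therefore $|G'(\theta)|\le Cc^{(h+1)/2}+o(1)$, uniformly in $\theta$. For a small enough constant $c$ and all large $d$, integration gives $G(0)-G(\pi/t)<1/4$. This contradicts Lemma~\ref{lem:gap}.
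\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove Theorem~\ref{thm:main}.

\end{document}
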